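# Forward-Backward-Forward Methods for Planar Quasimonotone Variational Inequalities and Curves of Constant Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cluster sets of forward-backward-forward methods for a Lipschitz quasimonotone variational inequality on a closed convex planar set with nonempty interior. No Minty solution is assumed to exist. For step sizes below the reciprocal of the Lipschitz constant, every bounded trajectory of the forward-backward-forward dynamical system either converges to a solution or has a curve of constant width as its cluster set. The same alternative holds for every bounded run of the relaxed self-adaptive algorithm whose residual tends to zero. In the nonconvergent case, a Minty solution exists exactly when the curve is a circle. Conversely, every curve of constant width occurs, for an explicit operator.

## 1. Introduction

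Let $C$ be a nonempty closed convex subset of the Euclidean space $H=\mathbb R^N$, and let $f:H\to H$ be continuous. The variational inequality $\mathrm{VI}(C,f)$ asks for a point $u\in C$ with

$$\langle f(u),x-u\rangle\ge0,\quad\forall x\in C.\tag{1}$$

We write $\mathrm{Sol}(C,f)$ for its solution set. It contains the set of dual, or Minty, solutions

$$\mathrm{Sol}^d(C,f)=\{u\in C:\langle f(x),x-u\rangle\ge0,\ \forall x\in C\}.\tag{2}$$

Tseng's forward-backward-forward method [1] treats (1) with one projection per iteration. Its continuous form, studied by Banert and Boţ [2] and by Boţ, Csetnek, and Vuong [3], is the dynamical system

$$\begin{cases}u(0)=u^0,\\ v(t)=P_C\big(u(t)-\lambda f(u(t))\big),\\ \dot u(t)+u(t)=v(t)+\lambda\big(f(u(t))-f(v(t))\big).\end{cases}\tag{3}$$

Convergence for pseudomonotone operators is proved in [3]. Yin and Hussain [4] considered a relaxed discretization of (3) with self-adaptive step sizes (Algorithm 1 below). In $\mathbb R^N$, their theorem gives convergence for a Lipschitz quasimonotone operator provided that

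$$\mathrm{Sol}^d(C,f)\ne\varnothing\quad\text{and}\quad\{u\in C:f(u)=0\}\setminus\mathrm{Sol}^d(C,f)\text{ is finite}.\tag{4}$$

The same condition appears in the work of Liu and Yang [5]; see also [6]. The existence of a Minty solution is likewise the basic hypothesis of Ye and He [7]. Conditions that can replace it, or that imply it, are studied in [8, 9]. These works give sufficient conditions for convergence.

We ask a different question. *If (4) is dropped and the method approaches the solution set without converging, which shapes can it trace?*

Two related classes of flows are well understood. The limit sets of a monotone flow lie on spheres centered at its equilibria (Dafermos and Slemrod [10]). Bounded gradient orbits of quasiconvex functions have finite length (Manselli and Pucci [11]; see also [12]). A quasimonotone operator need not have a center or a potential, and neither argument applies to it.

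In this paper, we answer the question in the plane, for a Lipschitz quasimonotone operator and a set $C$ with nonempty interior. *The shapes are exactly the curves of constant width.* Theorem 9 proves that no other shape occurs for bounded runs of Algorithm 1 whose residual tends to zero. Theorem 10 proves this for all bounded trajectories of (3), when $\lambda$ is below the reciprocal of the Lipschitz constant. Theorem 11 realizes every curve of constant width. A Minty solution exists only if the curve is a circle, so all the other curves, such as the Reuleaux triangle, lie outside the scope of the theory based on (2).

In place of the distance to a Minty solution, we use the distance between two parts of the same run. Quasimonotonicity says that, of any two points, at least one is not moving away from the other. This allows us to carry a diameter of the cluster set backward along the run without shortening it.

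The use of limits of time shifts is borrowed from stochastic approximation [13]. Lemma 2 is a form of the classical fact that the normals of a curve of constant width do not cross outside it; compare the line families of Hammer and Sobczyk [14]. We know of no earlier work connecting these curves with quasimonotone operators.

## 2. Preliminaries

We write $B(x,r)$ for the closed ball. The *cluster set* of a sequence or trajectory is the set of its limit points as time tends to infinity. The operator $f$ is *quasimonotone on $C$* if

$$\langle f(x),y-x\rangle>0\ \text{ implies }\ \langle f(y),y-x\rangle\ge0,\quad\forall x,y\in C.$$

Let $\mathcal N_C(y)$ be the normal cone of $C$ at $y$. Then $x-P_Cx\in\mathcal N_C(P_Cx)$, and $I-P_C$ is firmly nonexpansive. For any $\lambda>0$, a point $u$ solves (1) if and only if $u=P_C(u-\lambda f(u))$.

A unit vector $a$ is called a *direction at* $y\in C$ if $a=-b/\|b\|$ for some nonzero $b\in f(y)+\mathcal N_C(y)$. Part (iii) of the next lemma is known (see [7]).

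**Lemma 1.** *Let $f$ be continuous and quasimonotone on $C$, and let $\operatorname{int}C\neq\varnothing$.*

*(i) If $a,a'$ are directions at $y,y'$, then $\langle a,y'-y\rangle\ge0$ or $\langle a',y-y'\rangle\ge0$.*

*(ii) Let $p\in C$ and $z\in\operatorname{int}C$ satisfy $\langle f(z),p-z\rangle>0$. There is $r>0$ such that $\langle a,z-p\rangle\ge r$ for every direction $a$ at a point of $C\cap B(p,r)$. Such a point $z$ exists whenever $p\in C\setminus\mathrm{Sol}^d(C,f)$.*

*(iii) If $p\in\mathrm{Sol}(C,f)\setminus\mathrm{Sol}^d(C,f)$, then $f(p)=0$.*

*Proof.* For a direction $a$ at $y$ and any $x\in C$, the definition of the normal cone gives

$$\langle f(y),y-x\rangle\ge0\ \text{ implies }\ \langle a,x-y\rangle\ge0.\tag{5}$$

(i) If $\langle a,y'-y\rangle<0$, then $\langle f(y),y'-y\rangle>0$ by (5). Hence $\langle f(y'),y'-y\rangle\ge0$, and (5) applies to $a'$.

(ii) Choose $r>0$ so that $B(z,2r)\subset C$ and $\langle f(z'),y-z'\rangle>0$ for all $z'\in B(z,2r)$ and $y\in B(p,r)$. If $a$ is a direction at such a point $y$, quasimonotonicity and (5) give $\langle a,z'-y\rangle\ge0$. Taking $z'=z-2ra$ yields $\langle a,z-p\rangle\ge r$. The last assertion holds because $\operatorname{int}C$ is dense in $C$.

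(iii) If $f(p)\neq0$, then $\langle f(p),y-p\rangle>0$ for all $y\in\operatorname{int}C$. Thus $\langle f(y),y-p\rangle\ge0$ on $\operatorname{int}C$, and on $C$ by continuity. This contradicts $p\notin\mathrm{Sol}^d(C,f)$. □

The subdifferential of a finite convex function $R$ on $H$ is monotone and upper semicontinuous, with compact convex values [15]. If $\gamma$ is a locally Lipschitz curve, then for almost every $t$,

$$(R\circ\gamma)'(t)=\langle\zeta,\gamma'(t)\rangle,\quad\forall\zeta\in\partial R(\gamma(t)),\tag{6}$$

because $R\circ\gamma-\langle\zeta,\gamma\rangle$ has a minimum at $t$.

Now let $N=2$. Let $J$ be the counterclockwise rotation through $\pi/2$, and put $n(\theta)=(\cos\theta,\sin\theta)$. Let $W$ be a nonempty compact convex set. For all but countably many unit vectors $n=n(\theta)$, the function $\langle n,\cdot\rangle$ has a unique maximizer $\sigma(n)$ on $W$, and the support function has derivative $\langle Jn,\sigma(n)\rangle$ at $\theta$. The width $\omega(\theta)$ of $W$ in the direction $n(\theta)$ is therefore a periodic Lipschitz function with

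$$\omega'(\theta)=\langle Jn,\sigma(n)-\sigma(-n)\rangle\quad\text{almost everywhere}.\tag{7}$$

If $\omega\equiv D>0$, then $W$ is a *body of constant width* and $\partial W$ is a *curve of constant width*. We use two classical facts (see [16]).

(W1) A body of constant width $D$ is strictly convex. The map $\sigma$ is continuous from the unit circle onto $\partial W$, and $\sigma(n)-\sigma(-n)=Dn$.

(W2) A compact convex set of diameter $D>0$, to which no point can be added without increasing the diameter, has constant width $D$.

For a body of constant width $D$ and $z\in\mathbb R^2$, put

$$\varphi_z(\theta)=\langle n(\theta),\sigma(n(\theta))-z\rangle,\qquad R(z)=\max_{y\in W}\|z-y\|.$$

The function $\varphi_z$ is continuously differentiable, with $\varphi_z'=\langle Jn,\sigma(n)-z\rangle$ and $\varphi_z(\theta)+\varphi_z(\theta+\pi)=D$. The function $R$ is convex, and

$$R(z)=\max\varphi_z=D-\min\varphi_z.\tag{8}$$

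Hence $R<D$ in $\operatorname{int}W$, $R=D$ on $\partial W$, and $R>D$ outside $W$. For $x\notin W$, let $\nu(x)$ be the unit vector along $x-P_Wx$, so that $P_Wx=\sigma(\nu(x))$.

**Lemma 2.** *Let $W$ be a body of constant width and let $n,m$ be unit vectors. If $\langle Jn,m\rangle>0$, then $\langle Jn,\sigma(m)-\sigma(n)\rangle\ge0$. Moreover, for all $x,y\notin W$,*

$$\operatorname{sign}\langle J\nu(x),y-x\rangle=\operatorname{sign}\langle J\nu(x),\nu(y)\rangle.\tag{9}$$

*Proof.* Write $m=\alpha n'+\beta Jn$ with $n'=\pm n$ and $\alpha\ge0$, and put $\Delta=\sigma(m)-\sigma(n')$. By (W1), $\langle Jn,\Delta\rangle=\langle Jn,\sigma(m)-\sigma(n)\rangle$. Since $\langle m,\Delta\rangle\ge0\ge\langle n',\Delta\rangle$, we have $\beta\langle Jn,\Delta\rangle\ge0$. If $\beta=0$, then $\Delta=0$. This proves the first assertion. For $n=\nu(x)$ and $m=\nu(y)$, it also proves (9), because $\langle Jn,y-x\rangle=\langle Jn,\Delta\rangle+\beta\|y-P_Wy\|$. □

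**Lemma 3.** *Let $W\subset\mathbb R^2$ be compact and convex, with more than one point. The nonexpansive operator*

$$f_W=-J(I-P_W)\tag{10}$$

*is quasimonotone on $\mathbb R^2$ if and only if $W$ has constant width.*

*Proof.* Let $W$ have constant width. If $x$ or $y$ lies in $W$, the defining implication is trivial. Otherwise, (9) and the skew symmetry of $J$ show that $\langle f_W(x),y-x\rangle$ and $\langle f_W(y),y-x\rangle$ have the same sign.

Conversely, let $f_W$ be quasimonotone, and take $C=\mathbb R^2$. The vectors $\pm Jn$ are directions at the points $\sigma(\pm n)\pm n$. Both alternatives in Lemma 1(i) then read $\langle Jn,\sigma(-n)-\sigma(n)\rangle\ge0$. By (7), the periodic function $\omega$ is nonincreasing, so it is constant. □

*Example 4.* The intersection of three unit discs centered at the vertices of a unit equilateral triangle is the Reuleaux triangle. It has constant width $1$, so its operator (10) is quasimonotone.

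## 3. Main Results

Throughout this section, we impose the following conditions.

(A1) $C\subset H=\mathbb R^N$ is closed and convex, and $\operatorname{int}C\ne\varnothing$.

(A2) $f$ is quasimonotone on $C$.

(A3) $f$ is $\eta$-Lipschitz continuous on $H$.

**Algorithm 1** (see [4]). Choose $u^0\in H$, $\lambda_0>0$, $\delta\in(0,1)$, and $\{\mu_k\}\subset(0,1]$ with $\liminf\mu_k>0$.

*Step 1.* Put $v^k=P_C(u^k-\lambda_kf(u^k))$. Stop if $v^k=u^k$.

*Step 2.* Put

$$u^{k+1}=(1-\mu_k)u^k+\mu_k\big(v^k+\lambda_k(f(u^k)-f(v^k))\big),$$

$$\lambda_{k+1}=\min\left\{\lambda_k,\ \frac{\delta\|u^k-v^k\|}{\|f(u^k)-f(v^k)\|}\right\},$$

where the quotient is $+\infty$ if its denominator vanishes. Return to Step 1.

If the algorithm stops, it has found a solution. A *run* will mean an infinite sequence $\{u^k\}$ generated by it. We call $\|u^k-v^k\|$ the *residual*.

*Remark 5.* For $\lambda>0$, put $v=v_\lambda(u)=P_C(u-\lambda f(u))$ and

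$$F_\lambda(u)=u-v-\lambda(f(u)-f(v))\in\lambda\big(f(v)+\mathcal N_C(v)\big).\tag{11}$$

Then (3) reads $\dot u=-F_\lambda(u)$, and Algorithm 1 reads $u^{k+1}=u^k-\mu_kF_{\lambda_k}(u^k)$. If $F_\lambda(u)\ne0$, then $-F_\lambda(u)/\|F_\lambda(u)\|$ is a direction at $v$.

The steps $\lambda_k$ decrease to a limit that is at least $\min\{\lambda_0,\delta/\eta\}$. Hence $q_k=\lambda_k\|f(u^k)-f(v^k)\|/\|u^k-v^k\|\le\delta\lambda_k/\lambda_{k+1}$ satisfies $\limsup q_k\le\delta$.

If $x^*\in\mathrm{Sol}^d(C,f)$, then $\langle F_\lambda(u),v-x^*\rangle\ge0$ by (11). This gives the usual estimates [3, 4]:

$$\begin{aligned}\|u^{k+1}-x^*\|^2&\le\|u^k-x^*\|^2-\mu_k(1-q_k^2)\|u^k-v^k\|^2,\\ \tfrac{d}{dt}\|u(t)-x^*\|^2&\le-2(1-\lambda\eta)\|u(t)-v(t)\|^2.\end{aligned}\tag{12}$$

So the distance to $x^*$ converges along every run and, if $\lambda\eta<1$, along every trajectory. In particular, the cluster set of a nonconvergent run or trajectory contains no Minty solution.

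We treat both methods through one notion. A bounded sequence $\{x^k\}$ is called *slow* if

$$x^{k+1}=x^k+s_k(a^k+\xi^k),\qquad 0<s_k\to0,\qquad\xi^k\to0,\tag{13}$$

where $a^k$ is a direction at a point $y^k\in C$ and $y^k-x^k\to0$.

Let such a sequence be nonconvergent. Its cluster set $K\subset C$ is compact, and it is connected because $x^{k+1}-x^k\to0$. Also, $\tau_k=\sum_{j<k}s_j\to\infty$. Let $X$ be the piecewise linear curve with $X(\tau_k)=x^k$. A *limit curve* is a locally uniform limit of shifts $X(T_j+\cdot)$ with $T_j\to\infty$. It is a $1$-Lipschitz map from $\mathbb R$ into $K$. By the Arzelà–Ascoli theorem, some limit curve passes through each point of $K$.

Let $\gamma$ be a limit curve. Suppose that a closed convex set $Q$ contains all directions at points of $C\cap B(\gamma(t_0),r)$. Then

$$\frac{\gamma(t')-\gamma(t)}{t'-t}\in Q\quad\text{for }t_0-\frac r2\le t<t'\le t_0+\frac r2.\tag{14}$$

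Indeed, for large $j$, the points $y^k$ belonging to this piece of $X(T_j+\cdot)$ lie in the ball. The slopes of the piece are therefore within $o(1)$ of $Q$, and so is their average.

**Proposition 6.** *Let $\{x^k\}$ be slow and nonconvergent, and suppose that its cluster set $K$ does not meet $\mathrm{Sol}^d(C,f)$. Put $D=\operatorname{diam}K$ and $K_D=\{p\in K:\max_{y\in K}\|p-y\|=D\}$.*

*(i) Limit curves are locally injective. A limit curve contained in a Jordan curve covers it, always moving in the same sense.*

*(ii) Some limit curve is contained in $K_D$.*

*Proof.* (i) By Lemma 1(ii) and compactness, there are $c,r>0$ with the following property. For each $p\in K$, some unit vector has inner product at least $c$ with every direction at a point of $C\cap B(p,r)$. By (14), every limit curve satisfies

$$\|\gamma(t')-\gamma(t)\|\ge c|t'-t|\quad\text{for }|t'-t|\le r.\tag{15}$$

If $\gamma$ lies in a Jordan curve, identify that curve with $\mathbb R/\mathbb Z$ and lift $\gamma$ to $\mathbb R$. The lift is continuous and locally injective, hence strictly monotone. It is unbounded, since (15) prevents $\gamma(t)$ from converging.

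(ii) Consider two indices $i,j\geq1$. By Lemma 1(i), after exchanging their names if necessary, we have $\langle a^{i-1},y^{j-1}-y^{i-1}\rangle\ge0$. Now

$$\|x^{i-1}-x^j\|^2-\|x^i-x^j\|^2=s_{i-1}\langle a^{i-1}+\xi^{i-1},\,2x^j-x^i-x^{i-1}\rangle.$$

The last vector is bounded, and it differs from $2(y^{j-1}-y^{i-1})$ by $o(1)$ as $\min\{i,j\}\to\infty$. Consequently, for each integer $m\ge1$, there is $k_m\ge m$ such that $s_k\le1$ for $k\ge k_m$ and the following holds:

> For all $i,j>k_m$, one of the two indices can be lowered, say from $l$ to $l-1$, so that $\|x^i-x^j\|^2$ decreases by at most $s_{l-1}/m^2$.

Choose $i,j$ with $\tau_i,\tau_j>\tau_{k_m}+2m+1$ and $\|x^i-x^j\|^2\ge D^2-1/m$. Apply this rule repeatedly, and stop when one of $\tau_i,\tau_j$ has dropped by at least $2m$. The two drops add up to at most $4m+1$. Thus every pair encountered satisfies

$$\|x^i-x^j\|^2\ge D^2-\frac1m-\frac{4m+1}{m^2}\ge D^2-\frac6m.$$

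We have found an interval $[T_m-m,T_m+m]\subset[\tau_{k_m},\infty)$ in which every $\tau_k$ satisfies $\|x^k-x^l\|^2\ge D^2-6/m$ for some $l\ge k_m$. Any subsequential limit of $X(T_m+\cdot)$ therefore lies in $K_D$. □

The next lemma shows that circulation along a curve of constant width determines the direction of $f$ inside the curve.

**Lemma 7.** *Let $N=2$, and let $W\subset C$ be a body of constant width. Suppose that, for all $z\in\operatorname{int}C$ and all unit vectors $n$,*

$$\langle f(z),\sigma(n)-z\rangle>0\ \text{ implies }\ \langle Jn,z-\sigma(n)\rangle\ge0.\tag{16}$$

*Then, for each $z\in\operatorname{int}W$, there are $g(z)\ge0$ and a unit vector $\zeta(z)\in\partial R(z)$ such that*

$$f(z)=-g(z)J\zeta(z).\tag{17}$$

*If $W$ is a disc, its center belongs to $\mathrm{Sol}^d(C,f)$.*

*Proof.* The premise of (16) is an open condition on $z$, and the conclusion concerns a nonconstant affine function of $z$. Hence (16) holds with a strict conclusion. We use it in that form.

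Let $z\in\operatorname{int}W$, let $\theta_0$ minimize $\varphi_z$, and put $n=n(\theta_0)$. By (8),

$$R(x)\ge\varphi_x(\theta_0+\pi)=R(z)+\langle n,x-z\rangle,\quad\forall x\in\mathbb R^2,$$

so $n\in\partial R(z)$. Since $\varphi_z'$ vanishes at $\theta_0$ and $\theta_0+\pi$, the vectors $\sigma(\pm n)-z$ are positive multiples of $\pm n$. Applying (16) to $n$ and $-n$ gives $\langle f(z),\pm n\rangle\le0$. Thus $f(z)=-gJn$ for some real $g$.

Suppose that $g<0$, and let $m=n(\theta)$ with $\theta$ slightly larger than $\theta_0$. By Lemma 2,

$$\langle f(z),\sigma(m)-z\rangle=|g|\langle Jn,\sigma(m)-\sigma(n)\rangle\ge0.$$

If this number is positive, then $\varphi_z'(\theta)<0$ by (16). If it is zero, then $\sigma(m)$ lies on the line through $\sigma(\pm n)$, so $\sigma(m)=\sigma(n)$ by continuity. In that case $\varphi_z'(\theta)=-\varphi_z(\theta_0)\sin(\theta-\theta_0)<0$. Thus $\varphi_z$ decreases to the right of its minimizer, which is impossible. This proves (17).

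Finally, let $W$ be a disc with center $x^*$. Given $z\in\operatorname{int}C$, choose $n$ with $z-x^*\in\mathbb Rn$. Then (16) gives $\langle f(z),\sigma(\pm n)-z\rangle\le0$. Averaging yields $\langle f(z),x^*-z\rangle\le0$, and this extends to all $z\in C$ by continuity. □

**Proposition 8.** *In Proposition 6, let $N=2$. Then $W=\operatorname{conv}K$ is a body of constant width and $\partial W\subset K$. If $W$ is a disc, its center belongs to $\mathrm{Sol}^d(C,f)$. If $K\subset\mathrm{Sol}(C,f)$, then $K=\partial W$.*

*Proof.* We divide the proof into three steps.

*Step 1: the width is constant.* Let $\gamma$ be a limit curve in $K_D$. The set $W$ is not a segment, since otherwise $K_D$ would consist of two points. An endpoint of a diameter lies on $\partial W$, so $\gamma$ lies in this Jordan curve. By Proposition 6(i), $K_D=\partial W$.

Let $x\notin W$ and $p=P_Wx$. Choose $y\in K$ with $\|p-y\|=D$. Then $\|x-y\|^2\ge\|x-p\|^2+D^2>D^2$. By (W2), $W$ has constant width. After reflecting the plane if necessary, we may assume that $\gamma$ runs counterclockwise.

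*Step 2: condition (16) holds.* Let $p=\sigma(n)=\gamma(t_0)$, and let $z\in\operatorname{int}C$ satisfy $\langle f(z),p-z\rangle>0$. For small $\varepsilon>0$, put

$$d_-=p-\gamma(t_0-\varepsilon),\qquad d_+=\gamma(t_0+\varepsilon)-p.$$

By Lemma 1(ii) and (14), $\langle d_\pm,z-p\rangle>0$. Strict convexity and the orientation give $\langle n,d_-\rangle>0>\langle n,d_+\rangle$ and $\langle Jd_-,d_+\rangle>0$. The identity

$$\langle n,d_-\rangle d_+-\langle n,d_+\rangle d_-=\langle Jd_-,d_+\rangle Jn$$

shows that $Jn$ is a positive combination of $d_-$ and $d_+$. Hence $\langle Jn,z-p\rangle>0$. Thus Lemma 7 applies, and it gives the assertion about discs.

*Step 3: there are no interior cluster points.* Let $K\subset\mathrm{Sol}(C,f)$, and suppose that $K$ meets $\operatorname{int}W$. Since $K$ is connected, $R(K)=[R_0,D]$ with $R_0<D$. Fix $r\in(R_0,D)$, and take a limit curve $\tilde\gamma$ with $R(\tilde\gamma(0))=r$.

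By (17), every direction at a point $y\in\operatorname{int}W$ belongs to $J\partial R(y)$. Suppose that $\tilde\gamma(t)\in\operatorname{int}W$ and that $\tilde\gamma'(t)$ exists. By upper semicontinuity, (14) applies with $Q=J\partial R(\tilde\gamma(t))+B(0,\varepsilon)$ for every $\varepsilon>0$. Hence $\tilde\gamma'(t)\in J\partial R(\tilde\gamma(t))$.

By (6), $R\circ\tilde\gamma$ is then constant as long as $\tilde\gamma$ stays in $\operatorname{int}W=\{R<D\}$. It follows that $R\circ\tilde\gamma\equiv r$. Since $r>\min R$, the level set $\{R=r\}$ bounds a convex body and is a Jordan curve. By Proposition 6(i), it is contained in $K$.

Therefore the nonempty open set $\Omega=\{R_0<R<D\}$ is contained in $K$. It consists of solutions interior to $C$, so $f=0$ on $\Omega$, and there is no direction at any point of $\Omega$. But $\Omega$ is open and contains cluster points of $\{y^k\}$, so it contains some $y^k$. This contradicts (13). □

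We can now classify the runs of the algorithm.

**Theorem 9.** *Let $N=2$ and let (A1)–(A3) hold. Let $\{u^k\}$ be a bounded run of Algorithm 1 with $\|u^k-v^k\|\to0$. Then exactly one of the following holds.*

*(a) It converges to a point of $\mathrm{Sol}(C,f)$.*

*(b) Its cluster set is a curve of constant width, contained in $\{u\in C:f(u)=0\}$. If this curve is a circle, then $\mathrm{Sol}^d(C,f)$ consists of its center. Otherwise, $\mathrm{Sol}^d(C,f)=\varnothing$.*

*Proof.* Since $\lambda_k$ has a positive limit and the residual tends to zero, the cluster set $K$ is contained in $\mathrm{Sol}(C,f)$. Suppose that the run does not converge. By Remark 5, $K$ contains no Minty solution, and for large $k$,

$$0<(1-q_k)\|u^k-v^k\|\le\|F_{\lambda_k}(u^k)\|\le2\|u^k-v^k\|.$$

Hence a tail of the run is slow, with $y^k=v^k$ and $\xi^k=0$. By Proposition 8, $K$ is a curve of constant width. By Lemma 1(iii), $f$ vanishes on $K$.

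If $K$ is a circle, its center is a Minty solution by Proposition 8. Conversely, if $x^*$ is any Minty solution, then $\|u^k-x^*\|$ converges by (12). So $K$ is a circle with center $x^*$. □

For the dynamical system, no hypothesis on the residual is needed.

**Theorem 10.** *Let $N=2$, let (A1)–(A3) hold, and let $0<\lambda\eta<1$. Then every bounded trajectory of (3) satisfies (a) or (b) of Theorem 9. If $C$ is bounded, every trajectory is bounded.*

*Proof.* Write $F=F_\lambda$ and $v=v_\lambda$. The field $F$ is Lipschitz, and

$$\langle F(x),x-v(x)\rangle\ge(1-\lambda\eta)\|x-v(x)\|^2,\qquad\|F(x)\|\le2\|x-v(x)\|.\tag{18}$$

So the zeros of $F$ are the solutions of (1). For a fixed $y\in C$, (11) and (18) give

$$\langle F(x),x-y\rangle\ge(1-\lambda\eta)\|x-v(x)\|^2+\lambda\langle f(v(x)),v(x)-y\rangle.$$

If $C$ is bounded, this is positive for large $\|x\|$, which proves the last assertion.

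The limit of a convergent trajectory is a zero of $F$. So let $u$ be bounded and nonconvergent, with cluster set $K$. By uniqueness, $u$ never meets a zero of $F$. By Remark 5, $K$ contains no Minty solution. We claim that $K\subset\mathrm{Sol}(C,f)$. Suppose instead that $p\in K$ and $F(p)\ne0$.

*Step 1: closing the trajectory.* Take a short segment centered at $p$ and transversal to $F$. We use the transversal lemmas of Poincaré–Bendixson theory [17, Chapter 16]. The trajectory meets the segment at successive times $t_m\to\infty$, whose gaps are bounded below, and $u(t_m)\to p$. The arc $u([t_m,t_{m+1}])$, closed by the possibly degenerate segment between its endpoints, is a Jordan curve $\Gamma_m$.

Along a subsequence, these curves have the same orientation and converge in the Hausdorff metric to a set $K'\subset K$. After a reflection, we may assume that the orientation is counterclockwise. By continuous dependence on initial values, $K'$ contains an arc of the orbit through $p$, extending on both sides of $p$. Put $W=\operatorname{conv}K'$.

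*Step 2: the width of $W$.* Let $n$ be a unit vector, not orthogonal to $F(p)$, for which both $\sigma(n)$ and $\sigma(-n)$ are unique. Only countably many $n$ are excluded. The arc through $p$ shows that $\sigma(\pm n)\ne p$.

Let $x_m^\pm$ maximize $\langle\pm n,\cdot\rangle$ on $\Gamma_m$. Then $x_m^\pm\to\sigma(\pm n)$, so for large $m$ these points are not on the closing segment. The velocity at $x_m^\pm$ is nonzero and orthogonal to $n$. The ray from $x_m^\pm$ along $\pm n$ lies outside $\Gamma_m$, so the orientation forces the velocity to be a positive multiple of $\pm Jn$. Thus $\pm Jn$ is a direction at $v(x_m^\pm)$.

Lemma 1(i) and (18) now give, with $c=(1-\lambda\eta)/2$,

$$\langle Jn,v(x_m^-)-v(x_m^+)\rangle\ge0,\qquad\langle\pm Jn,v(x_m^\pm)-x_m^\pm\rangle\ge c\|v(x_m^\pm)-x_m^\pm\|.$$

Adding the three inequalities, letting $m\to\infty$, and using (7), we obtain

$$\omega'(\theta)\le-c\,\|\sigma(n)-v(\sigma(n))\|\quad\text{for almost every }\theta,\ n=n(\theta).\tag{19}$$

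Since $\omega$ is periodic, both sides vanish almost everywhere. As $W$ is not a point, it is a body of constant width. By (W1), $\partial W\subset K'\cap\mathrm{Sol}(C,f)$. Hence $W\subset C$, and $f=0$ on $\partial W$ by Lemma 1(iii).

For almost every $n$, the vector $Jn$ is a direction at the points $v(x_m^+)$, which tend to $\sigma(n)$. Lemma 1(ii) gives (16) for these $n$, and continuity gives it for all $n$. So (17) holds in $\operatorname{int}W$.

*Step 3: the contradiction.* The point $p\in W$ is not a solution, so $p\in\operatorname{int}W$. The trajectory cannot meet $\partial W$, and therefore it lies in $\operatorname{int}W$ at all times.

Since $f=0$ on $\partial W$, we have $\lambda\|f(u)\|<\operatorname{dist}(u,\partial W)$. Thus the projection is inactive, $v=v(u)\in\operatorname{int}W$, and

$$v-u=\lambda g(u)J\zeta(u),\qquad\dot u=\lambda g(v)J\zeta(v),$$

with $g(u)>0$. Monotonicity of $\partial R$ gives $\langle\zeta(v)-\zeta(u),v-u\rangle\ge0$, that is, $\langle\zeta(v),J\zeta(u)\rangle\ge0$. By (6), almost everywhere,

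$$\frac d{dt}R(u(t))=\lambda g(v)\langle\zeta(u),J\zeta(v)\rangle\le0.$$

Hence $R\le R(u(0))$ on $K$. This is impossible, because $\partial W\subset K$ and $R$ is larger on $\partial W$ than at any interior point. The claim is proved.

*Step 4: conclusion.* It follows that $u(t)-v(u(t))\to0$. Let $L$ be a Lipschitz constant of $F$. Gronwall's inequality gives

$$\|F(u(t'))-F(u(t))\|\le\big(e^{L(t'-t)}-1\big)\|F(u(t))\|,\quad t'\ge t.\tag{20}$$

So $x^k=u(\sqrt k)$ is slow, with $y^k=v(x^k)$ and $s_k=(\sqrt{k+1}-\sqrt k)\|F(x^k)\|$. Its cluster set is $K$. Proposition 8, Lemma 1(iii), and (12) now give (b), as in Theorem 9. □

Next, we show that no curve of constant width can be excluded.

**Theorem 11.** *There is an absolute constant $h_0>0$ with the following property. Let $W\subset\mathbb R^2$ be a body of constant width, let $f=sf_W$ with $s>0$, and let $u^0\notin W$. Let $C$ be any closed convex set containing $W+B(0,2\operatorname{dist}(u^0,W))$. Then (A1)–(A3) hold with $\eta=s$, and the following statements are true.*

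*(i) If $\lambda s\le h_0$, the trajectory of (3) is bounded and has cluster set $\partial W$.*

*(ii) If $\lambda_0s\le\min\{h_0,\delta\}$, then Algorithm 1 does not stop. Its run is bounded, its residual tends to zero, and its cluster set is $\partial W$.*

*Proof.* The conditions follow from Lemma 3. Put $e=I-P_W$, and let $h=\lambda s$ or $h=\lambda_0s$, respectively. We take $h_0\le1/10$. In (ii), the step size stays constant because $h\le\delta$.

It suffices to treat $C=\mathbb R^2$. Indeed, we shall see that $\|e(u)\|$ never increases, so the points $u-\lambda f(u)$ lie in the given set $C$. The two methods are then

$$v=u+hJe(u),\qquad\dot u=hJe(v)\quad\text{or}\quad u^{k+1}=u^k+\mu_khJe(v^k).$$

*Step 1: the distance to $W$ tends to zero.* Put $\Delta=e(v)-e(u)$. Along the trajectory, firm nonexpansiveness gives

$$\frac d{dt}\|e(u)\|^2=-2\langle\Delta,v-u\rangle\le-2\|\Delta\|^2.$$

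For the algorithm, put $w=u+hJe(v)=v+hJ\Delta$. Since $\langle e(v),P_Wu-P_Wv\rangle\le0$, we have

$$\|e(u)\|^2\ge\|e(v)\|^2-2\langle e(v),v-u\rangle+\|\Delta\|^2.$$

It follows that

$$\|e(w)\|^2\le\|w-P_Wv\|^2=\|e(v)\|^2-2\langle e(v),v-u\rangle+h^2\|\Delta\|^2\le\|e(u)\|^2-(1-h^2)\|\Delta\|^2.$$

By convexity of $\|e(\cdot)\|^2$, iteration $k$ decreases this function by at least $\mu_k(1-h^2)\|\Delta\|^2$. Also $\|e(u^{k+1})\|\ge(1-h-h^2)\|e(u^k)\|>0$, so the algorithm does not stop.

In both cases, $\|e(u)\|$ is nonincreasing and $\liminf\|\Delta\|=0$. If $\|e(u)\|$ had a positive limit, compactness would give a point $x\notin W$ with $e(x+hJe(x))=e(x)$. This contradicts (9). Hence $\|e(u)\|\to0$, and the residual $h\|e(u)\|$ tends to zero.

*Step 2: a common form.* In case (i), put $U=u$ and $V=v$. In case (ii), put $T_k=\sum_{j<k}\mu_j$, interpolate $U(T_k)=u^k$ linearly, and put $V=v^k$ on $[T_k,T_{k+1})$. On that interval,

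$$\|V-U\|\le h(2+h)\|e(u^k)\|,\qquad\|e(U)\|\ge(1-h-h^2)\|e(u^k)\|.$$

In both cases, the function $\rho=\|e(U)\|$ tends to zero, and

$$\dot U=hJe(V)\ \text{ almost everywhere},\qquad\|V-U\|\le3h\rho.\tag{21}$$

In particular, $|\dot\rho|\le\|\dot U\|\le2h\rho$, so $\rho$ stays positive. Write $\nu(U)=n(\psi)$ with $\psi$ continuous, and $\nu(V)=n(\psi+\alpha)$ with $|\alpha|<\pi/2$. Then

$$|\dot\rho|=h\|e(V)\|\,|\sin\alpha|\le2h\rho|\alpha|.\tag{22}$$

*Step 3: the angle $\psi$ tends to infinity.* Let $|t'-t|\le4$. By (21) and Gronwall's inequality, both $e(U(t'))$ and $e(V(t'))$ differ from $e(U(t))$ by $O(h)\rho(t)$, with absolute constants. Choose $h_0$ so small that all these vectors make angles less than $\pi/4$ with $e(U(t))$ and that, for almost every such $t'$,

$$\langle Jm,\dot U(t')\rangle=h\langle m,e(V(t'))\rangle>\tfrac34h\rho(t),\qquad m\in\{\nu(U(t)),\nu(V(t))\}.\tag{23}$$

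Integrating (23) with $m=\nu(U(t))$ and using (9), we see that $\psi$ is increasing. With $m=\nu(V(t))$ and $t\ge4$, (21) and (23) give

$$\langle Jm,U(t-4)-V(t)\rangle<0<\langle Jm,U(t+4)-V(t)\rangle.$$

By (9), $\psi(t-4)<\psi(t)+\alpha(t)<\psi(t+4)$. Therefore $|\alpha(t)|\le\psi(t+4)-\psi(t-4)$.

If $\psi$ were bounded, we would get $\int_4^\infty|\alpha|\,dt\le8(\sup\psi-\psi(0))<\infty$. By (22), $\log\rho$ would be bounded below, contrary to Step 1. Thus $\psi\to\infty$.

Since $U=\sigma(n(\psi))+\rho\,n(\psi)$, the cluster set of $U$ is $\partial W$. In case (ii), the same holds for $\{u^k\}$, because $u^{k+1}-u^k\to0$. □

**Corollary 12.** *Let $N=2$ and let (A1)–(A3) hold.*

*(i) If $\lambda\eta<1$ and $\{u\in C:f(u)=0\}$ contains no curve of constant width, then every bounded trajectory of (3) converges to a solution.*

*(ii) If $\mathrm{Sol}^d(C,f)\ne\varnothing$, then every run of Algorithm 1 converges to a solution, unless $\mathrm{Sol}^d(C,f)$ is a single point and $f$ vanishes on a circle in $C$ centered at that point.*

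*Proof.* Part (i) follows from Theorem 10. In part (ii), (12) shows that the run is bounded and that its residual tends to zero, so Theorem 9 applies. □

**Corollary 13.** *Let $f$ be Lipschitz and quasimonotone on $\mathbb R^N$, and let $\Gamma$ be a nonconstant periodic orbit of $\dot u=-f(u)$. Then every point of $\Gamma$ is an endpoint of a diameter of $\Gamma$. If $N=2$, then $\Gamma$ is a curve of constant width.*

*Proof.* Take $C=H$. By (20) with $f$ in place of $F$, the sequence $u(\sqrt k)$ is slow. Its cluster set is the Jordan curve $\Gamma$, which contains no zero of $f$ and hence no Minty solution. Apply Propositions 6 and 8. □

*Remark 14.* Let $W$ be the Reuleaux triangle and let $C$ be a large disc containing it in its interior. Theorems 10 and 11 show that $\mathrm{Sol}^d(C,f_W)=\varnothing$, although $f_W$ is quasimonotone and has zeros in $C$. Thus the existence criterion in [4, Remark 8(ii)] does not hold as printed, even for compact $C$.

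*Remark 15.* For a bounded run, the condition $\|u^k-v^k\|\to0$ in Theorem 9 says exactly that all cluster points solve (1). It is automatic when a Minty solution exists, but we do not claim that it is automatic otherwise. The complete classification is also specific to the plane. For $N\ge3$, Proposition 6 shows that the cluster set of a bounded nonconvergent run with vanishing residual contains a nonconstant Lipschitz curve made of endpoints of diameters. If the cluster set is itself a Jordan curve, then all its points are such endpoints.
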